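\documentclass[runningheads,envcountsame]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\DNF}{\operatorname{DNF}}
\newcommand{\RR}{\operatorname{RR}}
\newcommand{\AECR}{\operatorname{AECR}}
\newcommand{\ew}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ux}{\underline{x}}
\allowdisplaybreaks

\title{The Optimal Random-Order Ratio of Bounded-Space Algorithms for Vector Bin Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bounded-Space Vector Bin Covering in Random Order}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In vector bin covering, items from $[0,1]^d$ are distributed among as many bins as possible so that each bin receives a total of at least~$1$ in every coordinate. For $d\ge2$, every algorithm that keeps only a constant number of bins open has worst-case ratio~$0$. We determine what such algorithms can achieve on random input. For every fixed~$d$, the supremum of their asymptotic random-order ratios is exactly $m/(2m-1)$, where $m$ is the largest integer with $m(m-1)\le d$.

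We also determine, up to lower-order terms, how the ratio depends on the number~$k$ of open bins. The reciprocal of the best ratio is $\Lambda\pm O(\ln(1+\Lambda))$, where $\Lambda=\ln(e+d/\ln(2k+1))$. In particular, as $d\to\infty$, Dual Next-Fit has ratio $(1+o(1))/\ln d$, which is asymptotically optimal among all algorithms with $\exp(d^{o(1)})$ open bins. Our algorithms are deterministic and know nothing about the input in advance. The matching upper bounds hold for i.i.d.\ items from a discrete distribution, even if the whole sequence is known in advance.
\end{abstract}

\section{Introduction}

An instance of the \emph{vector bin covering problem} is a list of items $v_1,\ldots,v_N\in[0,1]^d$. A set of items is a \emph{cover} if its sum is at least~$1$ in every coordinate, and the task is to form as many disjoint covers as possible. For $d=1$ this is classical bin covering. Higher dimensions arise when a package has to meet several minimum requirements at once, and items from $\{0,1\}^d$ give the problem of finding disjoint set covers.

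An online algorithm has to put each item into a bin before it sees the next one. It uses \emph{$k$-bounded space} if at most $k$ bins are open at any time and closed bins never receive further items. The simplest example is \textsc{Dual Next-Fit} ($\DNF$), which has one open bin and closes it as soon as it is covered. Worst-case analysis says little about these algorithms. For $d=1$, $\DNF$ already attains the best deterministic ratio~$1/2$~\cite{Assmann,CsirikTotik}. For $d\ge2$, consider $n$ copies of $(1,0,\ldots,0)$ followed by $n$ copies of $(0,1,\ldots,1)$. The optimum is~$n$, but with $k$ open bins at most $k$ bins can be covered.

Fischer and R\"oglin~\cite{FR16} analyzed $\DNF$ for $d=1$ in two probabilistic models, namely independent samples from a discrete distribution and an adversarial list in random order. They showed that $\DNF$ beats its worst-case ratio in the first model, and that the two models give the same ratio under a condition on the list. They expected this connection to extend to other bounded-space algorithms. Their work raises three broader questions. How much can bounded-space algorithms gain from random arrivals? Does the answer depend on the model? And how much is lost by using the simplest algorithm?

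In this article we answer the first two questions exactly, for every dimension. If any constant number of open bins is allowed, then in both models the optimal ratio is
\[
\begin{array}{c|cccccc}
d & \ 1\ & \ 2,\ldots,5\ & \ 6,\ldots,11\ & \ 12,\ldots,19\ & \ 20,\ldots,29\ & \ \cdots\\ \hline
\text{ratio}\ & 1 & 2/3 & 3/5 & 4/7 & 5/9 & \ \cdots
\end{array}
\]
It always exceeds $1/2$. By comparison, the best worst-case ratio of an online algorithm is $\Theta(1/d)$ even with unlimited space~\cite{Alon}. We answer the third question asymptotically in~$d$. To improve on $\DNF$ by a constant factor one needs $\exp(d^{\Omega(1)})$ open bins, and $2^{O(d)}$ open bins suffice for any fixed ratio below~$1/2$.

\subsection{Performance Measures}

Let $A(L)$ be the number of bins that algorithm $A$ covers on the list~$L$, and let $\OPT(L)$ be the maximum number of disjoint covers. The dimension and the number of open bins are fixed in the following limits.

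\begin{definition}
The \emph{asymptotic random-order ratio} of $A$ is
\[
\RR(A)=\liminf_{\OPT(L)\to\infty}\frac{\mathbb{E}_\sigma[A(\sigma(L))]}{\OPT(L)},
\]
where $\sigma$ is a uniformly random permutation of $L$.
\end{definition}

A \emph{discrete distribution} $F$ has finite support in $[0,1]^d$. We assume that every coordinate has positive mean. We write $I_N(F)$ for a list of $N$ independent samples from~$F$.

\begin{definition}
The \emph{asymptotic expected competitive ratio} of $A$ is
\[
\AECR(A)=\inf_F\,\liminf_{N\to\infty}\frac{\ew{A(I_N(F))}}{\ew{\OPT(I_N(F))}},
\]
where $F$ ranges over all discrete distributions.
\end{definition}

Given its multiset of items, $I_N(F)$ is in uniformly random order. Therefore $\RR(A)\le\AECR(A)$, as observed in~\cite{Kenyon,FR16}.

Let $\OPT_k$ be the best \emph{offline} algorithm with $k$ open bins. It knows the whole sequence and may discard items, but it has to pack them in the given order. We study
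\[
\alpha(d,k)=\sup_A\RR(A)\qquad\text{and}\qquad\beta(d,k)=\AECR(\OPT_k),
\]
where $A$ ranges over the deterministic online algorithms with $k$-bounded space. Both quantities are non-decreasing in~$k$, and $\alpha(d,k)\le\beta(d,k)$. The optimal ratios for randomized algorithms, for unknown distributions, and for known distributions all lie between them.

\subsection{Related Work}

The random-order ratio is due to Kenyon~\cite{Kenyon}, and Christ et al.~\cite{Christ} carried it over to bin covering. For $d=1$, Fischer and R\"oglin proved $1/2<\AECR(\DNF)\le2/3$~\cite{FR16} and later $\RR(\DNF)>1/2$~\cite{FR18}; see also Fischer's thesis~\cite{Fischer}. With unlimited space and $d=1$, ratio~$1$ is attainable for bin covering under discrete distributions~\cite{CJK}. For bin packing with unlimited space, ratios equal or arbitrarily close to~$1$ are known for i.i.d.\ items~\cite{Ayyadevara} and in random order~\cite{Fischer,Prophet}.

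Alon et al.~\cite{Alon} studied vector covering in the worst case. For $d\ge2$ they gave online algorithms with ratio arbitrarily close to $1/(2d)$ and an upper bound of $2/(2d+1)$. They also gave an offline algorithm with ratio $\Theta(1/\log d)$. That random partitions lose only a logarithmic factor is familiar from their work and from the domatic number~\cite{Feige}, and our estimate for $\DNF$ is a sequential version of that calculation. We know of no earlier determination of optimal ratios for vector covering with $d\ge2$ in either probabilistic model with bounded space.

Several of our tools are borrowed. The rule that routes items to bins is the max-weight rule of Tassiulas and Ephremides~\cite{TE}, whose quadratic potential also underlies the Sum-of-Squares algorithm~\cite{SS}. Rounding to quantiles goes back to Fernandez de la Vega and Lueker~\cite{FL}. Csirik et al.~\cite{CJK} used a reserve of medium items to compensate for errors caused by small ones. Pairs of coordinates that move in opposite directions are a standard obstruction to rounding in vector packing~\cite{Woeginger,BEK}. Subsequences with rapidly growing differences are a common device in Ramsey theory~\cite{BM}. Finally, Lemma~\ref{lem:colour} extends the elementary bound on the dichromatic number~\cite{NL} of a digraph in terms of its number of arcs.

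\subsection{Definitions and Notation}

Inequalities, minima, positive parts, and the product $\circ$ of vectors are taken coordinatewise. We write $\one_R$ for the indicator vector of $R\subseteq[d]$, and $\one=\one_{[d]}$. For a multiset $X$ of items, $s(X)$ is its sum. For a function $f$ on items we set $f(X)=\sum_{v\in X}f(v)$. When a list $L$ is fixed, $N$ denotes its length and $n=\OPT(L)$. No relation between $N$ and $n$ is assumed beyond $n\le N$. The constants in $O(\cdot)$ are absolute.

\subsection{Outline and Our Results}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and let $m$ be the largest integer with $m(m-1)\le d$. Then
\[
\lim_{k\to\infty}\alpha(d,k)=\lim_{k\to\infty}\beta(d,k)=\frac{m}{2m-1}.
\]
\end{theorem}

The proof uses Ramsey's theorem, and the number of bins it needs to come within $\eps$ of the limit is a very large function of $d$ and~$\eps$. The second theorem applies to every~$k$.

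\begin{theorem}\label{thm:trade}
Let $d,k\ge1$ and $\Lambda=\ln\bigl(e+d/\ln(2k+1)\bigr)$. Then
\[
\Lambda-2\ln(\Lambda+2)-3\ \le\ \frac1{\beta(d,k)}\ \le\ \frac1{\alpha(d,k)}\ \le\ \Lambda+O(\ln(1+\Lambda)).
\]
\end{theorem}

Its proof also gives the following bounds at the two ends of the range.
\begin{itemize}
\item We have $1/\RR(\DNF)\le\ln d+\ln(\ln d+2)+4$. If $k=\exp(d^{o(1)})$, then $\Lambda=(1-o(1))\ln d$, so no algorithm with $k$ open bins beats $\DNF$ by more than a factor $1+o(1)$.
\item For $0<\eps\le1/10$, random-order ratio $1/2-\eps$ is attainable with $\eps^{-O(d)}$ open bins. By Theorem~\ref{thm:trade}, any positive ratio independent of $d$ requires $2^{\Omega(d)}$ open bins.
\end{itemize}

Section~\ref{sec:basic} introduces the algorithmic scheme behind both theorems. We prove Theorem~\ref{thm:trade} in Section~\ref{sec:trade} and Theorem~\ref{thm:main} in Section~\ref{sec:main}. These two sections can be read independently. Section~\ref{sec:concl} lists open problems.

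\section{Basic Statements}\label{sec:basic}

Fix $0<\eps\le1/10$ and a number $B\ge1$. In our scheme, bins place requests for vectors, and the arriving items serve these requests.

A request \emph{type} $\theta$ has a non-zero vector $z^\theta\ge0$ and is either \emph{single} or \emph{bulk}. The \emph{supply} of an item $v$ to a single type is $w_\theta(v)=1$ if $v\ge z^\theta$, and $0$ otherwise. Its supply to a bulk type is
\[
w_\theta(v)=\min\Bigl\{\eps,\ \min_{j:\,z^\theta_j>0}v_j/z^\theta_j\Bigr\}.
\]
In both cases $v\ge w_\theta(v)z^\theta$. A \emph{dictionary} $\cD$ is a finite set of types. A \emph{template} for a vector $z$ is a multiset of at most $B$ types whose vectors add up to at least~$z$.

Let $Q=(Q_\theta)_{\theta\in\cD}$ be non-negative \emph{prices}. The price of a template is the sum of the prices of its members. The price of an item is
\[
p_Q(v)=\max_{\theta\in\cD}Q_\theta\,w_\theta(v).
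\]

\paragraph{The request scheme.}
Let $V=3B^2/\eps$. For every type $\theta$ we keep a first-in-first-out queue of requests, and the current price $Q_\theta$ is the length of this queue. One bin is \emph{waiting}. It has a \emph{target} $z$ such that adding $z$ would cover it. Unless stated otherwise, the target is~$\one$. We repeat the following.
\begin{enumerate}
\item If some template for the target has price at most $V$, we \emph{release} the waiting bin. It places one request for each member of this template, and a new bin becomes the waiting bin.
\item Otherwise we perform a \emph{serving step} and read the next item~$v$. If $p_Q(v)=0$, then $v$ goes into the waiting bin. If $p_Q(v)>0$, we choose a type $\theta$ that attains the maximum. We put $v$ into the bin that owns the first request in this queue, and we credit $w_\theta(v)$ to that request. A request is removed once its credit is at least~$1$.
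\end{enumerate}
Choices are made by any fixed rule. A released bin is closed when none of its requests remain, and it is then covered. We call $p_Q(v)$ the \emph{payment} of the serving step. Let $M$ be the total number of released bins.

\begin{lemma}\label{lem:account}
Every queue has length at most $V+B$. At most $|\cD|(V+B)+1$ bins are open at any time, and at least $M-|\cD|(V+B)$ bins are covered. The sum of all payments is at most $(1+2\eps)VM$.
\end{lemma}

\begin{proof}
A queue grows only when its length is at most $V$, and then by at most~$B$. Every released bin that is still open owns a request. This proves all claims but the last.

Let $c_\theta\in[0,1)$ be the credit of the first request of type~$\theta$, or $0$ if there is none. Set $Y_\theta=(1+\eps)Q_\theta-c_\theta\ge0$ and $\Phi=\frac12\sum_\theta Y_\theta^2$. A release increases $\Phi$ by at most $(1+\eps)^2(V+B^2/2)$.

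No request receives a total credit of more than $1+\eps$. Hence a serving step that credits $w\le1$ to type $\theta$ decreases $Y_\theta$ by at least~$w$. It decreases $\Phi$ by at least
\[
wY_\theta-w^2/2\ \ge\ (1+\eps)p_Q(v)-3w/2 .
\]
All credits together amount to at most $(1+\eps)BM$. Since $\Phi$ starts at $0$ and stays non-negative, the payments add up to at most
$\bigl((1+\eps)(V+B^2/2)+3B/2\bigr)M\le(1+2\eps)VM$.
\qed
\end{proof}

So the scheme covers many bins if it collects large payments. Serving steps occur only when all templates are expensive. We will show that the items of $L$ are then expensive too. The next lemma ensures that this remains true of the items that have not yet arrived.

Fix a list $L$, a number $\delta\in(0,1/4)$, and a finite family $\cF$ of non-negative functions on items. Let $T^\star$ be the smallest $t$ such that $t\ge(1-\delta)N$ or some $f\in\cF$ has average less than $(1-\delta)f(L)/N$ on the last $N-t$ items of $\sigma(L)$. This is a stopping time.

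\begin{lemma}\label{lem:sample}
If all $f\in\cF$ take values in $[0,c]$ and satisfy $f(L)\ge n/c$, then
\[
\prob{T^\star<(1-\delta)N}\le|\cF|\exp\bigl(-\delta^3n/(2c^2)\bigr).
\]
\end{lemma}

\begin{proof}
Fix $f$. Its average $f_t$ on the last $N-t$ items is a martingale in~$t$. Let $t_0$ be the largest integer below $(1-\delta)N$. We apply Doob's maximal inequality to $e^{-\kappa f_t}$ for $t\le t_0$ and $\kappa>0$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement~\cite[Theorem~4]{Hoeffding}. Optimizing $\kappa$ therefore gives the usual Chernoff bound
\[
\prob{\min_{t\le t_0}f_t<(1-\delta)f_0}\le\exp\bigl(-\delta^2(N-t_0)f_0/(2c)\bigr).
\]
Since $(N-t_0)f_0\ge\delta f(L)$, a union bound finishes the proof.
\qed
\end{proof}

For $\lambda>0$, call a serving step \emph{$\lambda$-good} if it reads one of the first $T^\star$ items and the current prices satisfy $p_Q\ge f$ for some $f\in\cF$ with $f(L)\ge\lambda V$. Whether a step is $\lambda$-good is determined before its item is read. If it is, its conditional expected payment is at least $(1-\delta)\lambda V/N$. Lemma~\ref{lem:account} gives
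\begin{equation}\label{eq:good}
\ew{\text{number of $\lambda$-good steps}}\le\frac{(1+2\eps)N}{(1-\delta)\lambda}\,\ew{M}.
\end{equation}
This also holds if the dictionary is chosen after reading an initial part of the input.

Finally, we construct a dictionary of singly exponential size. In general it loses a factor of~$2$, but it loses almost nothing on small items.

\begin{lemma}\label{lem:dict}
Let $r\ge1$ and $h=h(r)=\frac{\eps^2}{2r}(\eps/6)^r$. For every $z\ge0$ whose support $R$ has at most $r$ elements, there is a dictionary $\cD(z)$ of size at most $\eps^{-O(r)}$ with the following property. Let $Q$ be prices on any dictionary containing $\cD(z)$, and let $X$ be a multiset of items with $s(X)\ge z$.
\begin{enumerate}
\item[(a)] There is a multiset of at most $2/h$ types from $\cD(z)$ whose vectors add up to at least $z$ and whose price is at most $2p_Q(X)$.
\item[(b)] If $v_j<h\cdot s(X)_j$ for all $v\in X$ and $j\in R$, then $2p_Q(X)$ can be replaced by $(1+3\eps)p_Q(X)$.
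\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the set of non-zero vectors $\nu\in\mathbb N_0^R$ with $\|\nu\|_1\le2r/\eps$. Then $|\mathcal N|\le(e(1+2/\eps))^r\le(6/\eps)^r$. For every $\nu\in\mathcal N$, the dictionary contains the bulk type $h\nu\circ z$ and the single types $q\nu\circ z$, where $q\in[\eps h,1]$ is an integer power of~$2$. Its size is as claimed.

For $v\in X$ define $a^v\in[0,1]^R$ by $a^v_j=v_j/s(X)_j$, and ignore $v$ if $a^v=0$. We have $v\ge a^v\circ z$ and $\sum_va^v=\one_R$. Let $q_v$ be the power of $2$ with
\[
\eps\|a^v\|_1/(2r)<q_v\le\eps\|a^v\|_1/r,
\]
and let $\nu^v=\lfloor a^v/q_v\rfloor$. Then $\nu^v\in\mathcal N$, because the largest entry of $a^v$ is at least $q_v/\eps$ and $\|a^v\|_1<2rq_v/\eps$. Moreover $\sum_vq_v\le\eps$, and hence $\sum_vq_v\nu^v\ge(1-\eps)\one_R$.

Let $\gamma=2$ in case (a) and $\gamma=1+3\eps$ in case (b). For every item with $q_v\ge\eps h$ we take two copies of the single type $q_v\nu^v\circ z$. Each has price at most $p_Q(v)$. In case (b) there are no such items.

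An item with $q_v<\eps h$ supplies at least $q_v/h$ to the bulk type $h\nu^v\circ z$. Let $y_\nu$ be the sum of $q_v/h$ over these items with $\nu^v=\nu$. We take $\lfloor\gamma y_\nu\rfloor$ copies of the bulk type $h\nu\circ z$.

The total price is at most $\gamma p_Q(X)$, and the number of types taken is at most $2\sum_vq_v/(\eps h)\le2/h$. Since $\sum_{\nu\in\mathcal N}h\nu\le\eps\one_R$, their vectors add up to at least $(\gamma(1-\eps)-\eps)z\ge z$.
\qed
\end{proof}

\section{Connection between the Number of Open Bins and the Ratio}\label{sec:trade}

We begin with the upper bound on $\beta(d,k)$. The idea is that there are few ways to pack a sequence with $k$ open bins, and each of them is very unlikely to cover many bins.

\begin{lemma}\label{lem:count}
We have $1/\beta(d,k)\ge t:=\Lambda-2\ln(\Lambda+2)-3$.
\end{lemma}

\begin{proof}
We may assume $t\ge1$. Then $\Lambda\ge4$, and so $e^\Lambda\le2d/\ln(2k+1)$. Let $q=\lceil\Lambda\rceil+1$. Let $F$ be the distribution on $\{0,1\}^d$ whose entries are independent and equal to $1$ with probability $1/q$. If we assign each coordinate independently and uniformly to one of $q$ items, we obtain a cover in which every item has distribution~$F$. By the law of large numbers, $\ew{\OPT(I_N(F))}\ge N/q-o(N)$.

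Suppose that $\OPT_k$ covers at least $b=\lceil N/(qt)\rceil$ bins. After discarding items, it uses exactly $b$ bins and covers all of them. Think of the open bins as occupying $k$ slots. Each item is discarded, added to the bin in some slot, or used to start a new bin in some slot. Hence there are at most $(2k+1)^N$ possible packings.

Fix one of them, and let its bins have $N_1,\ldots,N_b$ items. By convexity, the probability that all of them are covered is
\[
\prod_{i=1}^b\bigl(1-(1-1/q)^{N_i}\bigr)^d\le\exp\bigl(-db(1-1/q)^{N/b}\bigr).
\]
Now $(1-1/q)^{N/b}\ge e^{-tq/(q-1)}\ge e^{-t-1}$ and $qt\le(\Lambda+2)^2$. Therefore
\[
db(1-1/q)^{N/b}\ge Nde^{2-\Lambda}\ge3N\ln(2k+1).
\]
The union bound gives $\prob{\OPT_k(I_N(F))\ge b}\le(2k+1)^{-2N}$. Thus $\ew{\OPT_k(I_N(F))}\le N/(qt)+o(N)$.
\qed
\end{proof}

For the lower bound we define algorithms $A_0,\ldots,A_d$ that interpolate between $\DNF$ and the request scheme. Algorithm $A_r$ runs the request scheme, except that every new waiting bin starts with a \emph{filling phase}. In this phase the bin receives all arriving items until at most $r$ of its coordinates are below~$1$. Its target is then fixed as $\one_R$, where $R$ is a set of size $r$ that contains these coordinates.

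For $r\ge1$ we use $B=2/h(r)$ and $\cD=\bigcup_{|R|=r}\cD(\one_R)$. By Lemma~\ref{lem:account}, at most $\binom dr\eps^{-O(r)}$ bins are open. For $r=0$ the bin is released and closed at the end of its filling phase, so $A_0=\DNF$.

\begin{lemma}\label{lem:Ar}
For $r<d$ let $\ell=\ln(d/(r+1))$ and $\varphi=\ell+\ln(\ell+2)+4$. For $r=d$ let $\varphi=0$. Then $1/\RR(A_r)\le\varphi+2+4\eps$. For $r=0$ we even have $1/\RR(A_0)\le\varphi$.
\end{lemma}

\begin{proof}
Let $\cF$ contain the $d$ coordinate functions, each of which has total at least $n$ on~$L$. If $r\ge1$, we add all functions $p_Q$ for which $Q$ has integer entries in $[0,V+B]$ and some target $\one_R$ has no template of price at most~$V$. By Lemma~\ref{lem:dict}(a), every cover has price more than $V/2$ under such a~$Q$. Hence $p_Q(L)\ge nV/2$.

The size of $\cF$ does not depend on $L$, so Lemma~\ref{lem:sample} gives $\ew{T^\star}\ge(1-2\delta)N$ for large~$n$. Put $\mu=(1-\delta)n/N\le1$. All serving steps up to time $T^\star$ are $(n/2)$-good. By~\eqref{eq:good}, their expected number is at most $(2+4\eps)\ew M/\mu$. For $r=0$ there are none.

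Now let $r<d$. Condition on the history at the start of a filling phase, and let $Z$ be the number of its steps up to time~$T^\star$. Set $\kappa=\ln(\ell+2)$ and $\mu'=(1-e^{-\kappa})\mu$. In each of these steps, every coordinate of the item has conditional mean at least~$\mu$. Furthermore $e^{-\kappa x}\le1-(1-e^{-\kappa})x$ on $[0,1]$. If $S_j(i)$ is the load of coordinate $j$ after $i$ steps, then $\exp(\mu'i-\kappa S_j(i))$, stopped at $Z$, is therefore a supermartingale. Consequently
\[
\prob{Z>i\text{ and }S_j(i)<1}\le e^{\kappa-\mu'i}.
\]
If $Z>i$, then at least $r+1$ coordinates are below $1$ after $i$ steps. So $\prob{Z>i}\le e^{\ell+\kappa-\mu'i}$, and
\[
\ew Z\le\sum_{i\ge0}\min\{1,e^{\ell+\kappa-\mu'i}\}\le1+\frac{\ell+\kappa+1}{\mu'}\le\frac\varphi\mu .
\]
At most $M+1$ filling phases are started. Every item is read in a filling phase or in a serving step, so
\[
(1-2\delta)N\le\ew{T^\star}\le(\ew M+1)(\varphi+2+4\eps)/\mu ,
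\]
where the term $2+4\eps$ is absent for $r=0$. All but a bounded number of the released bins are covered. We let $n\to\infty$ and then $\delta\to0$.
\qed
\end{proof}

The cases $r=0$ and $r=d$ give the two bounds stated after Theorem~\ref{thm:trade}.

\begin{proof}[Theorem~\ref{thm:trade}]
By Lemma~\ref{lem:count}, only the last inequality remains. Take $\eps=1/10$. There is an absolute constant $C\ge1$ such that, for $r\ge1$, algorithm $A_r$ needs at most $(ed/r)^{Cr}$ open bins. Let $r\le d$ be the largest value for which this bound is at most $k$, and let $r=0$ if there is none.

If $r=d$, then $1/\alpha(d,k)\le2.4$. Otherwise $\exp(C(r+1)(1+\ell))\ge\max\{k,e\}$, and so $3C(r+1)(1+\ell)\ge\ln(2k+1)$. This implies $e^\ell/(1+\ell)\le3Ce^\Lambda$. It follows first that $\ell=O(\Lambda)$, and then that $\ell\le\Lambda+O(\ln(1+\Lambda))$. Lemma~\ref{lem:Ar} completes the proof.
\qed
\end{proof}

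\section{Upper and Lower Bounds for an Arbitrary Constant Number of Open Bins}\label{sec:main}

Throughout this section $m$ is as in Theorem~\ref{thm:main}, so that
\[
m(m-1)\le d<m(m+1).
\]
The first inequality is used in the upper bound and the second in the lower bound.

\subsection{The Upper Bound}

\begin{lemma}\label{lem:upper}
For every $k$ we have $\beta(d,k)\le m/(2m-1)$.
\end{lemma}

\begin{proof}
We may assume $m\ge2$. We index $m(m-1)$ of the coordinates by the ordered pairs of distinct elements of $[m]$. An item has a \emph{class} $a\in[m]$ and a \emph{label} $u\in[U]$. For every $b\ne a$ it has entry $\frac12+\frac u{4U}$ in coordinate $(a,b)$ and entry $\frac12-\frac u{4U}$ in coordinate $(b,a)$. It has entry $0$ in the other pair coordinates and entry $1/m$ in any remaining coordinates. Let $F$ be uniform on these $mU$ items. The $m$ items with a given label form a cover, so $\ew{\OPT(I_N(F))}\ge N/m-o(N)$.

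Consider a cover whose items have distinct labels, and let $n_a$ be the number of its items of class~$a$. The loads in the coordinates $(a,b)$ and $(b,a)$ add up to $n_a+n_b$. If $n_a+n_b=2$, both loads have to be exactly~$1$. This requires one item of each class with equal labels. Hence $n_a+n_b\ge3$ for all $a\neq b$. If some $n_a$ is $0$, the cover has at least $3(m-1)\ge2m-1$ items. Otherwise at most one $n_a$ equals~$1$, and again it has at least $2m-1$ items.

It remains to count the bins that contain two items with the same label. Fix $D\in\mathbb N$. The expected number of items that share their label with one of the $D$ preceding items is at most $ND/U$. At most $kN/D$ bins stay open for $D$ or more steps. Thus
\[
\ew{\OPT_k(I_N(F))}\le N\Bigl(\frac1{2m-1}+\frac DU+\frac kD\Bigr).
\]
We choose first $D$ and then $U$ large.
\qed
\end{proof}

\subsection{The Lower Bound}

In this example the algorithm cannot reassemble the covers of the optimum. It has to combine items from different covers, and it pays by using all classes but one twice. We show that on every list it suffices to double, in terms of price, a fraction $1-1/m$ of the items.

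Fix a list $L$ and, for the purpose of the following definitions, pad it with sufficiently many zero vectors. In each coordinate $j$ we sort the items by non-increasing entry, with ties broken arbitrarily. The position of an item in this order is the \emph{rank} of its $j$-th entry.

A \emph{grid} is a product $\Gamma=\Gamma_1\times\cdots\times\Gamma_d$ of finite subsets of $[0,1]$ that contain~$0$. We write $\lfloor v\rfloor_\Gamma$ for $v$ rounded down to the grid. The grid is \emph{$(\eta,H)$-fine} if, for every $j$, every run of at least $\eta n$ consecutive ranks within $[Hn]$ contains an entry that belongs to~$\Gamma_j$.

For a constant $B_0$, the dictionary $\cD(\Gamma)$ consists of
\begin{itemize}
\item a single type for every non-zero vector of $\Gamma$, and
\item the types of $\cD((\one-y)_+)$ for every sum $y$ of at most $B_0$ vectors of $\Gamma$, where Lemma~\ref{lem:dict} is applied with $r=d$.
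\end{itemize}
We write $h=h(d)$ and set $B=B_0+2/h$. Enlarging the grid only enlarges the dictionary. The following statement is the core of the proof.

\begin{theorem}\label{thm:template}
For all $d$ and $0<\eps\le1/10$ there are $\eta\in(0,1)$ and integers $H,B_0,n_0$ with the following property. If $n=\OPT(L)\ge n_0$ and $\Gamma$ is $(\eta,H)$-fine, then for all prices $Q$ on $\cD(\Gamma)$ there is a template for $\one$ of price at most
\[
(1+8\eps)\Bigl(2-\frac1m\Bigr)\frac{p_Q(L)}n .
\]
\end{theorem}

We prove it in Section~\ref{sec:template}. First we show that a fine grid of bounded size can be learned from a short prefix, and we deduce Theorem~\ref{thm:main}.

For an integer $W$, the \emph{training phase} puts items into one bin until their sum is at least $W\one$ or the input ends. Let $\Gamma_j$ consist of $0$ and the $W^2$ largest entries seen in coordinate $j$, or all of them if there are fewer. For the analysis, let $\Gamma'_j\subseteq\Gamma_j$ consist of $0$ and those values that occur among the entries of rank at most $Hn$.

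\begin{lemma}\label{lem:train}
For all $d,\eps,\eta,H$ there is $W$ such that the following holds for every $\delta>0$ and all lists with $n$ sufficiently large. With probability at least $1-\eps$, the training phase reads at most $\delta N$ items and $\Gamma'$ is $(\eta,H)$-fine.
\end{lemma}

\begin{proof}
Let $\omega=\min_js(L)_j$, so that $n\le\omega\le N$. We claim that $\omega\le20dn$. This is clear if $\omega<8d$. Otherwise distribute the items independently and uniformly among $\lfloor\omega/(8d)\rfloor$ bins. Each load has mean at least $8d$ and variance at most its mean. By Chebyshev's inequality it is below $1$ with probability at most $1/(4d)$. Hence $n\ge\frac34\lfloor\omega/(8d)\rfloor$, which gives the claim.

Let $T$ be the length of the training phase, $t_1=\lceil\sqrt WN/\omega\rceil$, and $t_2=\lceil2WN/\omega\rceil$. For large $n$ we have $t_2\le\min\{\delta,1\}N$. Markov's inequality in a coordinate with total $\omega$ gives $\prob{T\le t_1}\le2/\sqrt W$. In each coordinate, the sum of the first $t_2$ items has mean at least $2W$ and variance at most its mean. So $\prob{T>t_2}\le2d/W$.

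In each coordinate, cut the ranks $1,\ldots,Hn$ into consecutive blocks of length $\lfloor\eta n/2\rfloor\ge\eta n/3$, and ignore an incomplete last block. Every run of at least $\eta n$ ranks contains a block. A block with a padding item contains the value~$0$. Any other block is missed by the first $t_1$ items with probability at most
\[
(1-t_1/N)^{\eta n/3}\le\exp\bigl(-\eta\sqrt W/(60d)\bigr).
\]
There are at most $3dH/\eta$ blocks in total.

In a given coordinate, the expected number of entries of rank at most $Hn$ among the first $t_2$ items is at most $Hnt_2/N\le3HW$. This number exceeds $W^2$ with probability at most $3H/W$.

If none of these bad events occurs, then every block has an entry in $\Gamma'_j$. The sum of their probabilities is at most $\eps$ if $W$ is large enough.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
By Lemma~\ref{lem:upper} it suffices to bound $\alpha$ from below. Given $\eps$, take $\eta,H,B_0$ from Theorem~\ref{thm:template} and $W$ from Lemma~\ref{lem:train}. The algorithm runs the training phase and then the request scheme with dictionary $\cD(\Gamma)$. The size of this dictionary is bounded in terms of $d$ and~$\eps$. By Lemma~\ref{lem:account}, so is the number of open bins.

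Fix $L$. Consider all $(\eta,H)$-fine grids $\Gamma''$ that consist, in each coordinate, of $0$ and at most $W^2$ entries of rank at most $Hn$. For each of them, consider all prices $Q$ on $\cD(\Gamma'')$ with integer entries in $[0,V+B]$ under which no template for $\one$ has price at most~$V$. Let $\cF$ be the family of the resulting functions~$p_Q$. By Theorem~\ref{thm:template}, every $f\in\cF$ satisfies $f(L)\ge\lambda V$, where
\[
\lambda=\frac{n}{(1+8\eps)(2-1/m)} .
\]
There are at most $(Hn+1)^{dW^2}$ such grids, so $|\cF|$ is bounded by a polynomial in~$n$. By Lemma~\ref{lem:sample}, $\prob{T^\star<(1-\delta)N}\le\delta$ for large~$n$.

Suppose that $\Gamma'$ is fine. In a serving step, no template over $\cD(\Gamma)$ has price at most~$V$. The same then holds over $\cD(\Gamma')\subseteq\cD(\Gamma)$. Restricting the current prices $Q$ to $\cD(\Gamma')$ therefore gives a function $f\in\cF$ with $f\le p_Q$. So all steps after the training phase and up to time $T^\star$ are $\lambda$-good.

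With probability at least $1-\eps-\delta$ there are at least $(1-2\delta)N$ such steps. Now~\eqref{eq:good} yields
\[
\ew M\ge\frac{(1-\eps-\delta)(1-2\delta)(1-\delta)}{1+2\eps}\,\lambda .
\]
All but a bounded number of the released bins are covered. Letting $n\to\infty$ and $\delta\to0$ shows that the random-order ratio is at least
\[
\frac{1-\eps}{(1+2\eps)(1+8\eps)}\cdot\frac m{2m-1}.
\]
Since $\eps$ was arbitrary, the theorem follows.
\qed
\end{proof}

\subsection{Combining Items from Different Covers}\label{sec:template}

To prove Theorem~\ref{thm:template} we line up many covers and build a new one from their items. For each position in a cover we take either one item or two. We will see that every coordinate imposes at most one constraint of the following kind on the positions that are used only once.

\begin{definition}
A \emph{rule} on a finite set $I$ consists of a set $E\subseteq I$ with $|E|\ge2$, an element $a\in E$, and one of the demands ``$a$ is first in $E$'' or ``$a$ is last in $E$''. Given a multiset of rules, a set $S\subseteq I$ is \emph{orderable} if it has a linear order that satisfies all rules with $E\subseteq S$.
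\end{definition}

A set that contains the set $E$ of at most one rule is orderable. If $|E|=2$ for all rules, then the rules are the arcs of a digraph, and the orderable sets are its acyclic sets. We say that a rule contains an element, or meets a set, if its set $E$ does.

\begin{lemma}\label{lem:colour}
Let $q\ge1$. If there are fewer than $q(q+1)$ rules, then $I$ can be partitioned into $q$ orderable sets, some of which may be empty.
\end{lemma}

\begin{proof}
We use induction on $q$. For $q=1$ there is at most one rule. Let $q\ge2$, and consider a counterexample with $|I|$ minimal.

No orderable set meets $2q$ or more rules. Otherwise we could delete it together with these rules. Fewer than $(q-1)q$ rules would remain, and the induction hypothesis would give the other $q-1$ sets.

Let $v\in I$. By minimality, $I\setminus\{v\}$ has a partition into orderable sets $S_1,\ldots,S_q$. None of the sets $S_i\cup\{v\}$ is orderable. So for every $i$ there is a rule with $v\in E\subseteq S_i\cup\{v\}$. If there is only one such rule, then $|E|\ge3$, because for $|E|=2$ we could satisfy it by placing $v$ before or after all of~$S_i$. We draw three conclusions.
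\begin{enumerate}
\item[(i)] We have $|I|\ge q+1$, and every element lies in at least $q$ rules.
\item[(ii)] For $u\ne v$, at least $q-1$ rules contain $v$ but not $u$.
\item[(iii)] If $v$ lies in exactly $q$ rules, then each of them has at least three elements, and any two of them share only~$v$.
\end{enumerate}

Let $u\in I$. Since $\{u\}$ is orderable, $u$ lies in fewer than $2q\le2(|I|-1)$ rules. Hence there is $v\ne u$ such that at most one rule has $E=\{u,v\}$. Then $\{u,v\}$ is orderable, so it meets at most $2q-1$ rules. By (ii), $u$ lies in at most $q$ rules, and by (i) in exactly~$q$.

So (iii) applies to every element. Take three elements of one rule. No other rule contains two of them. Hence they form an orderable set, and this set meets $1+3(q-1)\ge2q$ rules. This is a contradiction.
\qed
\end{proof}

For a sequence of vectors $x(0),\ldots,x(K')$ and $0<u<K'$ we write
\[
\ux(u)=\min\{x(u-1),x(u+1)\}.
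\]
This will serve as a lower bound for $x(u)$ after rounding.

\begin{lemma}\label{lem:ramsey}
For all $d$ and $P$ there is $K$ with the following property. Let $|I|=P$ and $b\in\mathbb R^d$. For $i\in I$ and $u\in[K]$ let $x_i(u)\in\mathbb R^d_{\ge0}$, and assume that $\sum_ix_i(u)\ge b$ for every~$u$. Then there are a subsequence of the indices $u$, renumbered $0,\ldots,K'$, and at most $d$ rules on $I$ such that the following holds.
\begin{enumerate}
\item[(a)] Every coordinate of every sequence $x_i(0),\ldots,x_i(K')$ is monotone.
\item[(b)] For every orderable set $S$ there are indices $u^-$, $u^+$, and $u_i$ for $i\in S$, all strictly between $0$ and $K'$, with
\begin{equation}\label{eq:mix}
\sum_{i\in S}\ux_i(u_i)+\sum_{i\notin S}\bigl(\ux_i(u^-)+\ux_i(u^+)\bigr)\ge b .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g=3+\lceil\log_2P\rceil$ and $K'=(P+3)g$. Set
\[
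\Delta_{ij}(u,u')=|x_{ij}(u')-x_{ij}(u)|\qquad\text{and}\qquad\Delta_j=\sum_i\Delta_{ij}.
\]
Ramsey's theorem~\cite{Ramsey} states that if the pairs, or the triples, of a sufficiently large set are coloured with a fixed number of colours, then there is a monochromatic subset of any prescribed size. We apply it first to pairs, which gives~(a), and then to triples. For large $K$ we obtain a subsequence $0,\ldots,K'$ on which each of the inequalities
\[
\Delta_j(u,u')\le\Delta_j(u',u''),\qquad
\Delta_j(u,u')\le\Delta_{ij}(u',u''),\qquad
\Delta_j(u',u'')\le\Delta_{ij}(u,u')
\]
holds either for all $u<u'<u''$ or for none.

Let $S$ be a set together with an order that satisfies the rules defined below. We put $u^-=g$ and $u^+=(P+2)g$. The elements of $S$ receive, in their order, increasing multiples $u_i$ of $g$ from $[2g,(P+1)g]$.

Fix a coordinate $j$ and drop it from the notation. We may assume that $\Delta(u,u')\le\Delta(u',u'')$ for all triples. Otherwise we argue with the reversed numbering $u\mapsto K'-u$, which exchanges $u^-$ with $u^+$ and ``first'' with ``last''.

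Let $D(u)=\Delta(0,u)$ and $D_i(u)=\Delta_i(0,u)$. By (a), the differences are additive along the sequence. Hence $D(u+1)\ge2D(u)$, and by the choice of~$g$
\begin{equation}\label{eq:growth}
D(u-2)\ \ge\ P\cdot D(u-g+1)\ \ge\ P\cdot D(2)\qquad\text{for }2g\le u\le K'.
\end{equation}
Let $E$ be the set of all $i$ such that $\Delta(u,u')\le\Delta_i(u',u'')$ for all triples. Then
\begin{equation}\label{eq:sig}
\Delta_i(u,u+1)\ge D(u)\qquad\text{for }i\in E\text{ and }0\le u<K'.
\end{equation}
For $i\notin E$ we have $\Delta_i(1,u)<D(1)$ for all $u\ge2$. Therefore
\begin{equation}\label{eq:insig}
D_i(K')\le2D(1)\le D(2)\qquad\text{for }i\notin E.
\end{equation}
The set $E$ is not empty. Otherwise we would have $D(1)>0$ and $D(K')\le P\cdot D(2)$, whereas $D(K')\ge4D(K'-2)\ge4P\cdot D(2)$.

If $x_a$ is non-decreasing for some $a\in E$, we fix one such $a$. If in addition $|E|\ge2$, the coordinate contributes the rule ``$a$ is last in $E$''. In all other cases it contributes no rule. None of this depends on~$S$.

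It remains to verify~\eqref{eq:mix} in this coordinate. Put $u_i=u^-$ for $i\notin S$. We have $\sum_ix_i(0)\ge b$, and monotonicity gives
\begin{equation}\label{eq:loss}
\ux_i(u_i)\ge x_i(0)-D_i(u_i+1)\qquad\text{for all }i\in I.
\end{equation}

\emph{Case 1: some $c\in E$ is not in $S$.} All $u_i$ are at most $u^+-g$. By~\eqref{eq:loss} and~\eqref{eq:growth}, $\sum_{i\in I}\ux_i(u_i)\ge b-D(u^+-2)$. The additional term $\ux_c(u^+)$ makes up for this loss. Indeed, $x_c$ is non-negative. If it is non-decreasing, then $\ux_c(u^+)\ge\Delta_c(u^+-2,u^+-1)$. If it is non-increasing, then $\ux_c(u^+)\ge\Delta_c(u^++1,u^++2)$. By~\eqref{eq:sig}, both bounds are at least $D(u^+-2)$.

\emph{Case 2: $E\subseteq S$ and the element $a$ exists.} Then $u_i\le u_a-g$ for all $i\in E\setminus\{a\}$. By~\eqref{eq:sig},
\[
\ux_a(u_a)=x_a(0)+D_a(u_a-1)\ge x_a(0)+D(u_a-2).
\]
By~\eqref{eq:loss} and~\eqref{eq:insig}, every $i\ne a$ satisfies $\ux_i(u_i)\ge x_i(0)-D(u_a-g+1)$. Summing and using~\eqref{eq:growth} gives $\sum_{i\in I}\ux_i(u_i)\ge b$.

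\emph{Case 3: the element $a$ does not exist.} Then $x_i$ is non-increasing for every $i\in E$. For these $i$, \eqref{eq:sig} and~\eqref{eq:growth} give
\[
\ux_i(u_i)\ge x_i(K'-1)\ge x_i(K')+P\cdot D(2).
\]
For $i\notin E$, \eqref{eq:insig} gives $\ux_i(u_i)\ge x_i(K')-D(2)$. Since $E\neq\emptyset$, we obtain $\sum_{i\in I}\ux_i(u_i)\ge\sum_ix_i(K')\ge b$.
\qed
\end{proof}

A cover can have arbitrarily many items, while Lemma~\ref{lem:ramsey} needs a bounded number of positions. We therefore merge the small items of a cover into one position, which will be served by bulk requests.

\begin{proof}[Theorem~\ref{thm:template}]
Choose integers $G$, $P$, and $G'\ge G$, in this order, such that
\[
\lfloor\eps G/d\rfloor\ge1/h,\qquad P\ge4d(G+1)/\eps,\qquad\lfloor\eps G'/d\rfloor\ge P .
\]
Let $H=G'+1$ and $B_0=2P+G+G'$. Let $K$ be given by Lemma~\ref{lem:ramsey} for $P+1$ positions. We write $p=p_Q$ and $\bar p=p(L)/n$. If $y\in\Gamma$ and $y\le v$, then the single type $y$ has price at most $p(v)$. Whenever such a $y$ is zero, we omit it from the template.

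Let $\tau_j$ and $\tau'_j$ be the entries of rank $(G+1)n+1$ and $Hn+1$ in coordinate~$j$. An item is \emph{large} if one of its entries has rank at most $(G+1)n$, and \emph{small} otherwise. Small items are at most~$\tau$, and there are at most $d(G+1)n$ large items.

\emph{Step 1: many covers with similar prices.}
Fix $n$ disjoint covers. By Markov's inequality, at least $\eps n/2$ of them have price at most $(1+\eps)\bar p$. At most $\eps n/4$ of them contain more than $P$ large items. So at least $\eps n/4$ covers have price at most $(1+\eps)\bar p$ and at most $P$ large items. We keep only these.

We describe each of them by vectors $x_0,\ldots,x_P$. The vector $x_0$ is the sum of its small items. The vectors $x_1,\ldots,x_P$ are its large items, with all entries of rank greater than $Hn$ replaced by $0$, followed by zero vectors if necessary. Then
\[
x_0+\cdots+x_P\ge b:=\one-P\tau' .
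\]
Let $\pi_i$ be the total price of the items in position $i$, rounded up to a multiple of $\eps\bar p/(P+1)$. If $\bar p=0$, let $\pi_i=0$. Then $\sum_i\pi_i\le(1+2\eps)\bar p$, so the number of possible vectors $\pi$ is bounded in terms of $d$ and~$\eps$. Hence at least $cn$ covers have the same vector~$\pi$, where $c=c(d,\eps)\in(0,1)$.

\emph{Step 2: covers that the grid separates.}
Let $\eta=c/(4PdK)$ and $n_0=\lceil2K/c\rceil$. Two covers \emph{clash} if, for some $i\ge1$ and some $j$, their entries $x_{ij}$ are both non-zero and have ranks that differ by less than $\eta n$. A cover clashes with at most $2Pd\eta n$ others. Since $K(1+2Pd\eta n)\le cn$, we can greedily choose $K$ covers with the same $\pi$ of which no two clash. Denote their vectors by $x_i(u)$ for $u\in[K]$.

Let $i\ge1$, $u\ne u'$, and $x_{ij}(u)\ge x_{ij}(u')$. Then $\Gamma_j$ has an element in $[x_{ij}(u'),x_{ij}(u)]$. If $x_{ij}(u')=0$, this holds because $0\in\Gamma_j$. Otherwise it holds because the grid is fine and the two covers do not clash.

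We now pass to the subsequence given by Lemma~\ref{lem:ramsey}. By monotonicity and the previous paragraph, for $0<u<K'$ we have
\begin{equation}\label{eq:round}
\lfloor x_i(u)\rfloor_\Gamma\ge\ux_i(u)\quad\text{for }i\ge1,\qquad\text{and}\qquad x_0(u)\ge\ux_0(u).
\end{equation}

\emph{Step 3: combining the covers.}
Lemma~\ref{lem:ramsey} gives at most $d<m(m+1)$ rules on $\{0,\ldots,P\}$. By Lemma~\ref{lem:colour}, some orderable set $S$ satisfies $\sum_{i\in S}\pi_i\ge\frac1m\sum_i\pi_i$. Consider inequality~\eqref{eq:mix} for this set. For every term $\ux_i(u)$ in it with $i\ge1$, we put the single type $\lfloor x_i(u)\rfloor_\Gamma$ into the template. For each of the one or two terms $\ux_0(u)$, we put the small items of cover $u$ into a multiset~$X$.

By~\eqref{eq:round}, these single types and $X$ together have sum at least~$b$. Their total price is at most
\[
2\sum_i\pi_i-\sum_{i\in S}\pi_i\le\Bigl(2-\frac1m\Bigr)(1+2\eps)\bar p .
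\]

\emph{Step 4: a cheap reserve.}
We do the following for $g=G$ and for $g=G'$, and for every coordinate~$j$. Among the $gn$ items of best rank in coordinate $j$, choose an item $v$ with $p(v)\le\bar p/g$. Add $\lfloor\eps g/d\rfloor$ copies of the single type $\lfloor v\rfloor_\Gamma$ to the template.

The set $\Gamma_j$ contains an entry whose rank lies between $gn+1$ and $(g+1)n$. So the $j$-th coordinate of $\lfloor v\rfloor_\Gamma$ is at least $\tau_j$ for $g=G$, and at least $\tau'_j$ for $g=G'$. Altogether this step adds price at most $2\eps\bar p$ and vectors with sum at least $\tau/h+P\tau'$.

\emph{Step 5: replacing the small items by bulk types.}
Let $y$ be the sum of the at most $B_0$ grid vectors chosen so far, and let $z=(\one-y)_+$. Then $\cD(z)\subseteq\cD(\Gamma)$. Steps 3 and 4 give $y+s(X)\ge\one+\tau/h$. On the support of $z$ we therefore have $s(X)_j\ge z_j+\tau_j/h$, and hence $v_j\le\tau_j<h\cdot s(X)_j$ for all $v\in X$.

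By Lemma~\ref{lem:dict}(b), at most $2/h$ further types of total price at most $(1+3\eps)p(X)$ complete a template for~$\one$. Its price is at most
\[
(1+3\eps)\Bigl(2-\frac1m\Bigr)(1+2\eps)\bar p+2\eps\bar p\ \le\ (1+8\eps)\Bigl(2-\frac1m\Bigr)\bar p .
\]
\qed
\end{proof}

\section{Conclusions and Further Research}\label{sec:concl}

We have determined, in every dimension, the supremum of the ratios that algorithms with a constant number of open bins achieve for vector bin covering on random input. It is the same for random order and for worst-case discrete distributions, and neither randomization nor knowledge of the future improves it. Thus the equality of the two measures suggested in~\cite{FR16} holds for this optimal value. We have not shown it for individual algorithms or for a fixed~$k$, and our results do not determine the ratio of $\DNF$ for $d=1$.

Three questions seem natural to us. First, $2^{O(d)}$ bins suffice for any fixed ratio below $1/2$, whereas our proof needs far more to approach $m/(2m-1)$. How many are necessary? Second, the term of order $\ln\Lambda$ in Theorem~\ref{thm:trade} is undetermined, and we do not know its sign. Third, the proof of Lemma~\ref{lem:upper} relies on the fact that few bins can wait for an exact partner. What is the optimal random-order ratio for $d\ge2$ if the number of open bins is not restricted?

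\end{document}
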